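\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Private Information Retrieval with Small Upload Cost\\ at a Polynomially Small Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian, Sun and Chen showed that a capacity-achieving decomposable private information retrieval (PIR) code has an upload cost at least linear in the number of messages $K$. We ask how far from capacity a large upload cost persists, when the number of non-colluding servers is fixed and the message size is unrestricted. For $1/K\le\epsilon\le1/2$, we construct linear codes with at least $1-\epsilon$ times the capacity as their rate, and with upload cost $(1/\epsilon)^{O(\lambda^7)}$, where $\lambda=\log_2(2\log K/\log(1/\epsilon))$. In particular, for every $\gamma>0$ there is an $a>0$ such that upload cost $O(K^\gamma)$ and polynomially long messages suffice for a gap of $K^{-a}$. Conversely, every code with gap $\epsilon$, decomposable or not, has upload cost at least $\Omega(\min\{K,1/\epsilon\})-O(1)$. The upload cost can therefore be made $K^{o(1)}$ if and only if the permitted gap is $K^{-o(1)}$. The construction combines a degree-reduction method of Ball, Podolskii and Prior with an interference alignment along hyperplanes.
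\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CGKS}, each of $N\ge2$ servers holds the same $K$ messages, and a user must obtain one of them in such a way that no single server learns which one. The user uploads a query to each server and downloads an answer from each. The rate is the message size divided by the expected download. Sun and Jafar \cite{SJ} proved that its largest possible value is
\begin{align}
C=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1}=\frac{1-1/N}{1-N^{-K}}.\label{eqn:cap}
\end{align}

Tian, Sun and Chen \cite{TSC} found the price of this rate. The minimum upload cost of a capacity-achieving decomposable code, a class that contains the linear codes, is $N(K-1)\log_2N$ bits. Sun and Jafar \cite{SJldc} obtained the same value for arbitrary codes under a maximum-download criterion. As noted in \cite{TSC}, this is one extreme point of a tradeoff between upload and download. Both converses use exact equality in the capacity proof, and so they do not say what happens when the rate is only $(1-\epsilon)C$. Linear upload could be a feature of all sufficiently high rates, or it could be confined to a window around capacity that closes quickly as $K$ grows.

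We show that the width of this window is polynomially small in $K$. Let $U^*(N,K,\epsilon)$ be the least upload cost of a code of rate at least $(1-\epsilon)C$, with no restriction on the message size. Our results are as follows.
\begin{enumerate}[itemsep=0pt]
\item For $1/K\le\epsilon\le1/2$, we construct linear codes showing that
\[
U^*(N,K,\epsilon)\le N^2(1/\epsilon)^{c_0\lambda^7},\qquad \lambda=\log_2\frac{2\log_2K}{\log_2(1/\epsilon)},
\]
where $c_0$ is an absolute constant (Theorem \ref{thm:code}). The message size is at most $NK^{c_0\lambda^4}$ bits.
\item For fixed $N$ and arbitrary codes, we prove $U^*\ge\Omega(B\log(2K/B))$, where $B=\min\{K,1/\epsilon\}$, once $B$ exceeds a constant depending on $N$ (Theorem \ref{thm:converse}).
\item It follows that for fixed $N$, subpolynomial upload is possible exactly when $\epsilon=K^{-o(1)}$. At $\epsilon=K^{-a}$ with $0<a\le1$, the exponent of $K$ in the minimum upload cost lies between $a$ and $c_0a\log_2^7(2/a)$ (Corollary \ref{cor}). The exact exponent is not determined here.
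\end{enumerate}

Short queries have been studied mostly for one-bit messages. Subpolynomial communication was obtained for three servers by Efremenko \cite{Efr} and for two by Dvir and Gopi \cite{DG}. Ball, Podolskii and Prior \cite{BPP} recently reduced the two-server cost to $2^{O((\log\log K)^2)}$. The rates of these two-server schemes vanish as $K$ grows. For long messages, Fosli, Ishai, Kolobov and Wootters \cite{FIKW} obtained sublinear upload at rates that approach one as $N$ grows, but that remain a constant below capacity for fixed $N$. In the other direction, Wehner and de Wolf \cite{WdW} showed that two servers with $\ell$-bit answers need queries of $\Omega(K/2^{2\ell})$ bits, a bound that gives nothing for long messages.

The closest technical predecessor of our code is \cite{BPP}. The method of lowering a public degree in stages, by means of masked products and flat polynomials, is theirs, and they also give a characteristic-two version of it. We prove the variant that we need (Lemma \ref{lem:scalar}), because we require large index digits and affine query maps. Partial derivatives were introduced to PIR in \cite{WY}, and the alignment of interference in spaces of polynomials is in the spirit of \cite{CJ}. What we add is a way to align the residual interference of many short-query retrievals, so that its relative dimension decays exponentially in the same parameter that governs the logarithm of the upload cost.

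Section \ref{sec:model} defines the model. Section \ref{sec:code} constructs the code, Section \ref{sec:converse} proves the lower bound, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Model and Preliminaries}\label{sec:model}

Logarithms are to base $2$. The bracket $[\mathcal E]$ is $1$ if the statement $\mathcal E$ holds and $0$ otherwise. From here on, the constants implied by $O(\cdot)$ are absolute.

\subsection{System Model}

We use the model of \cite{TSC}. The messages $W_0,\ldots,W_{K-1}$ are independent and uniform on $\mathcal X^L$. The user has a random key $\mathsf F$, uniform on a finite set and independent of the messages.

\begin{definition}
In a PIR code, a user who wants $W_k$ sends a query $Q_n^{[k]}\in\mathcal Q_n$, a function of $(k,\mathsf F)$, to server $n\in\{0,\ldots,N-1\}$. On query $q$, the server returns $A_n^{(q)}\in\mathcal Y^{\ell_n(q)}$, a function of the messages. Two conditions are required.
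\begin{enumerate}[itemsep=0pt]
\item \textbf{Correctness:} $W_k$ is a function of $k$, $\mathsf F$ and the $N$ answers.
\item \textbf{Privacy:} for each $n$, the distribution $P_n$ of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
\end{definition}

\subsection{Performance Metrics}

The message size is $L\log|\mathcal X|$. The rate and the upload cost are
\[
R=\frac{L\log|\mathcal X|}{\log|\mathcal Y|\sum_n\E(\ell_n)},\qquad U=\sum_n\log|\mathcal Q_n|.
\]
A code has \emph{gap at most $\epsilon$} if $R\ge(1-\epsilon)C$, and $U^*(N,K,\epsilon)$ is the minimum of $U$ over all such codes. Our construction has answers of one fixed length, so all the results also hold when the download is measured by its maximum.

\section{A New PIR Code Close to Capacity}\label{sec:code}

The code has two integer parameters, $m\ge2$ and $d\ge1$, with $2^{dm}\ge K$. We identify the message indices with distinct strings $x=(x_1,\ldots,x_m)$ of digits $x_\mu\in\{0,\ldots,2^d-1\}$. The gap will be about $2^{-d}$. Message symbols lie in $\F_q$, where $q$ is the power of two with $m<q\le2m$. All fields have characteristic two, so sums and differences coincide.

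\subsection{A Motivating Example}

Take $N=2$, and let the user add the two answers. Suppose that a desired symbol appears in this sum along a vector $v_0$, while the interference that accompanies it lies in the span of
\[
v_\mu+\phi_\mu v_0,\qquad \mu=1,\ldots,m,
\]
where $\phi\in\F_2^m$ depends on the request. If each symbol has its own independent vectors $v_0,\ldots,v_m$, then each server must send $m+1$ symbols per desired symbol.

Now attach to each symbol a point $\tau\in\F_q^{m+1}$, and let $v_\mu$ be the functional $f\mapsto(\partial f/\partial\xi_\mu)(\tau)$ on the polynomials $f(\xi_0,\ldots,\xi_m)$ of degree at most $m$. If $\tau$ lies on the hyperplane $\xi_0+\sum_\mu\phi_\mu\xi_\mu=0$, then the interference vectors are derivatives \emph{along} that hyperplane. They depend only on the restriction of $f$ to it. Over all its points, they occupy at most $\binom{2m}{m}$ dimensions, and the vectors $v_0$ supply $\frac12\binom{2m}{m}$ further ones. Three dimensions per desired symbol now suffice, whatever $m$ is.

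Two things remain to be done. The ratio of interference to signal must be reduced from $2$ to $2^{-d}$. Also, the symbols whose points lie off the hyperplane must cancel exactly, although neither server may learn the hyperplane.

\subsection{Two Building Blocks}

The first block is a tensor power of the example.

\begin{lemma}\label{lem:align}
Let $\rho\ge1$ and $\Delta=\frac\rho2\binom{2m}{m}^{\rho}$. Let $\Omega$ be the set of tuples $\omega=(\tau_1,\ldots,\tau_\rho,r)$ with $\tau_i\in\F_q^{m+1}$ and $r\in\{1,\ldots,\rho\}$. Call $\omega$ \emph{active} for $\phi\in\F_2^m$ if every $\tau_i$ lies on the hyperplane $\xi_0+\sum_\mu\phi_\mu\xi_\mu=0$. There are a finite-dimensional $\F_q$-space $E$, vectors $v_{\omega,0},\ldots,v_{\omega,m}\in E$ for each $\omega$, and subspaces $\mathcal C_\phi\subseteq\mathcal D_\phi\subseteq E$ for each $\phi$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
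\item $v_{\omega,\mu}+\phi_\mu v_{\omega,0}\in\mathcal C_\phi$ for $1\le\mu\le m$, whenever $\omega$ is active for $\phi$;
\item $\mathcal D_\phi$ is spanned by $\mathcal C_\phi$ and the vectors $v_{\omega,0}$ with $\omega$ active for $\phi$;
\item $\dim\mathcal C_\phi=2\Delta/\rho$ and $\dim(\mathcal D_\phi/\mathcal C_\phi)=\Delta$.
\end{enumerate}
\end{lemma}

The second block is a short-query retrieval whose interference has the form of the example in at least $d$ tensor factors at once. Fix a map $\mathrm{Enc}$ from digits to $\F_2^{8d}$ whose values are at pairwise Hamming distance at least $2d$. It can be chosen greedily, since a ball of radius $2d$ contains at most $2^{7d}$ words.

For an integer $t\ge1$, a \emph{slot} is a pair $s=(g,i)$ with $1\le g\le t$ and $1\le i\le8d$. There are $\kappa=8dt$ slots. The feature of an index $x$ in slot $s=(g,i)$ is
\[
\phi_s(x)=\big(\mathrm{Enc}(x_1)_i,\ldots,\mathrm{Enc}(x_m)_i\big)\in\F_2^m.
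\]
Give each slot $s$ formal variables $Z_{s,1},\ldots,Z_{s,m}$. Let $\mathcal V$ be the space of polynomials over $\F_2$ that have total degree at most one in the variables of each slot. Let $\mathcal V_x\subseteq\mathcal V$ be the span of the products
\begin{align}
\prod_{s\in J}\big(Z_{s,\mu_s}+\phi_s(x)_{\mu_s}\big),\qquad J\text{ a set of at least $d$ slots}.\label{eqn:Vx}
\end{align}

\begin{definition}
A family of maps on $\F_2^H$ is \emph{triangular with $w$ levels} if the coordinates can be divided into levels $0,\ldots,w-1$ so that every map in the family adds to each coordinate an affine function of the coordinates of lower levels.
\end{definition}

Such maps are bijections, and their inverses are triangular with the same levels.

\begin{lemma}\label{lem:key}
There are positive integers $t=O(\log^2m)$, $w=O(\log m)$ and $H=2^{O(d\log^4m)}$, a triangular family $(G_x)$ on $\F_2^H$ with $w$ levels, and maps $Y_j:\F_2^H\to\mathcal V$, such that for all indices $x,j$ and all $\beta\in\F_2^H$,
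\begin{align}
Y_j(G_x\beta)+Y_j(\beta)\in[x=j]+\mathcal V_x.\label{eqn:key}
\end{align}
\end{lemma}

\subsection{The New PIR Code}

Take $t,w,H$ from Lemma \ref{lem:key}, and apply Lemma \ref{lem:align} with $\rho=192t$. Put $L_0=\Delta^\kappa$.

\paragraph{Signal and interference spaces.}
A \emph{label} is a tuple $\boldsymbol\omega=(\omega_s)_s\in\Omega^\kappa$. It is \emph{active for $x$} if $\omega_s$ is active for $\phi_s(x)$ in every slot. Each label defines an $\F_2$-linear map $\Phi_{\boldsymbol\omega}:\mathcal V\to E^{\otimes\kappa}$ by
\[
\Phi_{\boldsymbol\omega}\Big(\prod_{s\in J}Z_{s,\mu_s}\Big)=\bigotimes_sv_{\omega_s,\mu_s},\qquad\text{where $\mu_s=0$ for $s\notin J$}.
\]
Let $\mathcal I_x$ be the sum of the tensor products that have the factor $\mathcal C_{\phi_s(x)}$ in at least $d$ slots, and the factor $\mathcal D_{\phi_s(x)}$ in the others. By (\ref{eqn:Vx}) and parts (a) and (b) of Lemma \ref{lem:align},
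\begin{align}
\Phi_{\boldsymbol\omega}(\mathcal V_x)\subseteq\mathcal I_x\quad\text{for every label $\boldsymbol\omega$ active for $x$}.\label{eqn:aligned}
\end{align}
Split each $\mathcal D_\phi$ into $\mathcal C_\phi$ and a complement. Since $\binom\kappa i\le(3\kappa/i)^i\le(24t)^i$ for $i\ge d$, part (c) gives
\begin{align}
\dim\mathcal I_x=L_0\sum_{i\ge d}\binom\kappa i\Big(\frac2\rho\Big)^i\le L_0\sum_{i\ge d}4^{-i}\le2^{-d}L_0.\label{eqn:dim}
\end{align}

The natural map $\bigotimes_s\mathcal D_{\phi_s(x)}\to\bigotimes_s(\mathcal D_{\phi_s(x)}/\mathcal C_{\phi_s(x)})$ vanishes on $\mathcal I_x$. By part (b), it sends the vectors $\Phi_{\boldsymbol\omega}(1)$ of the active labels to a spanning set of a space of dimension $L_0$. We can therefore fix a set $S_x$ of $L_0$ labels, all active for $x$, whose vectors $\Phi_{\boldsymbol\omega}(1)$ are linearly independent modulo $\mathcal I_x$.

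Let $\ell=\lfloor(1+2^{-d})L_0\rfloor+dm$. By (\ref{eqn:dim}), the $K$ spaces $\mathcal I_x+\mathrm{span}\{\Phi_{\boldsymbol\omega}(1):\boldsymbol\omega\in S_x\}$ together contain fewer than $q^\ell$ nonzero vectors. A uniformly random linear map into $\F_q^\ell$ sends a given nonzero vector to zero with probability $q^{-\ell}$. Hence we can fix an $\F_q$-linear map $\Pi:E^{\otimes\kappa}\to\F_q^\ell$ that is injective on each of these spaces.

\paragraph{Key tables.}
Each label needs a key in $\F_2^H$, but there are far too many labels to upload independent keys. We let the key be a low-degree function of the label.

A label contains $\kappa\rho$ points, and each point has $(m+1)\log q$ bits in a fixed $\F_2$-basis. Let $\mathcal P_i$ be the space of $\F_2$-valued functions of the label that are polynomials in these bits, of degree at most $i\log q$ in the bits of each point. Then
\begin{align}
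\mathcal P_1\cdot\mathcal P_i\subseteq\mathcal P_{i+1},\qquad\dim\mathcal P_i\le\big((m+1)\log q+1\big)^{i\kappa\rho\log q}.\label{eqn:P}
\end{align}
A point lies on a given hyperplane if and only if it satisfies $\log q$ linear equations over $\F_2$. Thus $\chi_x(\boldsymbol\omega)=[\boldsymbol\omega\text{ is active for }x]$ belongs to $\mathcal P_1$.

A \emph{table} is a function $\mathsf T:\Omega^\kappa\to\F_2^H$ whose coordinates of level $i$ belong to $\mathcal P_{i+1}$. Let $\mathcal T$ be the set of tables, and define
\[
(\Gamma_x\mathsf T)(\boldsymbol\omega)=\begin{cases}G_x(\mathsf T(\boldsymbol\omega))&\text{if $\boldsymbol\omega$ is active for $x$},\\ \mathsf T(\boldsymbol\omega)&\text{otherwise.}\end{cases}
\]
The map $\Gamma_x$ adds to each level-$i$ coordinate the product of $\chi_x$ and an affine combination of lower coordinates. That combination is in $\mathcal P_i$, so $\Gamma_x\mathsf T\in\mathcal T$ by (\ref{eqn:P}). Since $G_x$ is injective, $\Gamma_x$ is a permutation of $\mathcal T$.

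\paragraph{Coding functions.}
Message $W_j$ has $L=(N-1)L_0$ symbols $W_{j,n,\boldsymbol\omega}\in\F_q$, indexed by $1\le n\le N-1$ and $\boldsymbol\omega\in S_j$. The random key $\mathsf F=(\mathsf T_1,\ldots,\mathsf T_{N-1})$ is uniform on $\mathcal T^{N-1}$. Suppose that $W_x$ is requested.
\begin{enumerate}
\item \emph{Queries.} Server $0$ receives $\mathsf F$. Server $n\ge1$ receives $\mathsf F$ with $\mathsf T_n$ replaced by $\Gamma_x\mathsf T_n$.
\item \emph{Answers.} On the query $(\mathsf T'_1,\ldots,\mathsf T'_{N-1})$, any server returns the $\ell$ symbols
\[
\Pi\Bigg(\sum_{n=1}^{N-1}\sum_j\sum_{\boldsymbol\omega\in S_j}W_{j,n,\boldsymbol\omega}\,\Phi_{\boldsymbol\omega}\big(Y_j(\mathsf T'_n(\boldsymbol\omega))\big)\Bigg).
\]
\item \emph{Reconstruction.} Let $A_n$ be the answer of server $n$. In $A_0+A_n$, all terms cancel except those that involve the $n$-th table and a label active for $x$. By (\ref{eqn:key}) and (\ref{eqn:aligned}),
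\[
A_0+A_n\in\Pi\Big(\sum_{\boldsymbol\omega\in S_x}W_{x,n,\boldsymbol\omega}\,\Phi_{\boldsymbol\omega}(1)+\mathcal I_x\Big).
\]
By the choice of $\Pi$ and $S_x$, this determines every $W_{x,n,\boldsymbol\omega}$.
\end{enumerate}

The code is therefore correct. It is private because each query is uniform on $\mathcal T^{N-1}$ for every $x$. Its answers are linear in the messages. It remains to choose $d$ and $m$.

\begin{theorem}\label{thm:code}
There is an absolute constant $c_0$ with the following property. Let $N,K\ge2$ and $1/K\le\epsilon\le1/2$, and put $\lambda=\log\big(2\log K/\log(1/\epsilon)\big)$. Then there is a linear PIR code with rate at least $(1-\epsilon)C$, upload cost at most $N^2(1/\epsilon)^{c_0\lambda^7}$, and message size at most $NK^{c_0\lambda^4}$.
\end{theorem}

\begin{proof}
Take $d=\lceil\log(1/\epsilon)\rceil+2$ and $m=\max\{2,\lceil(\log K)/d\rceil\}$. Then $d\le4\log(1/\epsilon)$, $\log m\le\lambda$, and $dm\le8\log K$.

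We have $L_0\ge2^{8dm}$, so $dm\le2^{-d}L_0$ and $\ell\le(1+2^{1-d})L_0\le(1+\epsilon/2)L_0$. Also $N^{-K}\le1/(2K)\le\epsilon/2$. By (\ref{eqn:cap}),
\[
R=\frac{(N-1)L_0}{N\ell}\ge(1-N^{-K})(1-\epsilon/2)\,C\ge(1-\epsilon)C.
\]

The upload cost is $N(N-1)\log|\mathcal T|\le N^2H\dim\mathcal P_w$. Here $w$ and $\log q$ are $O(\log m)$, $\kappa=O(d\log^2m)$, and $\rho=O(\log^2m)$. By (\ref{eqn:P}), $H\dim\mathcal P_w=2^{O(d\log^7m)}$.

The message size is $(N-1)L_0\log q$, and $\log L_0=O(\kappa\rho m)=O(dm\log^4m)$.
\end{proof}

\noindent\textbf{Remark:} For fixed $N$ and any gap $\epsilon\ge2^{-(\log\log K)^{O(1)}}$, the upload cost is $2^{(\log\log K)^{O(1)}}$. For $\epsilon=K^{-a}$ with $a$ fixed, $\lambda$ is a constant and the message size is polynomial in $K$. The exponent $7$ has not been optimized.

\section{Lower Bounding the Upload Cost}\label{sec:converse}

In this section the code is arbitrary. Entropies are taken over the messages with the queries held fixed, and are normalized so that $H(W_k)=1$. Expectations are over the queries. For a set $J$ of indices, $W_J=(W_k)_{k\in J}$.

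\subsection{Properties of Codes Close to Capacity}

A \emph{vertex} is a pair $v=(n,q)$ with $q\in\mathcal Q_n$, and we write $A_v=A_n^{(q)}$. Let $\pi$ be the distribution on vertices in which $n$ is uniform and $q\sim P_n$. Write $A_{0:N-1}$ for the answers to the queries $Q^{[k]}_{0:N-1}$. As in \cite{TSC}, we extract structure from the converse of \cite{SJ}, but we keep track of the slack in its inequalities.

\begin{lemma}\label{lem:props}
Every code with gap at most $\epsilon\le1/2$ has the following properties.
\begin{enumerate}[itemsep=0pt]
\item[\textbf{P1.}] One answer and the requested message nearly determine all the answers: for every $k$,
\[
\frac1N\sum_n\E\,H(A_{0:N-1}\mid A_n,W_k)\le4\epsilon.
\]
\item[\textbf{P2.}] One answer reveals little about any fixed set that omits several messages: if $|J|=K-i$, then
\[
\E_{v\sim\pi}\,I(A_v;W_J)\le2\epsilon+2^{-i}.
\]
\end{enumerate}
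\end{lemma}

\subsection{Minimum Upload Cost}

\begin{theorem}\label{thm:converse}
Let $N\ge2$, $0\le\epsilon\le1/2$, and $B=\min\{K,1/\epsilon\}$, with $B=K$ if $\epsilon=0$. Every PIR code with gap at most $\epsilon$, of any message size, satisfies
\[
U\ge\frac1{8N}\left\lfloor\frac{B}{2000N^2}\right\rfloor\log\frac{2K}{B}-\frac32\log(2N).
\]
\end{theorem}

The proof follows a random walk of retrievals. If the walk is short enough, its two endpoints identify many of the messages requested along it, and so there must be many vertices.

\begin{proof}
Let $u=\lfloor B/(2000N^2)\rfloor$. We may assume $u\ge1$. Put $\theta=1/(10N)$ and $i=\lceil\log(320N^2)\rceil$. Then $i\le6N$, so $4ui\le K$. Moreover,
\begin{align}
8\epsilon u+4\epsilon+2^{1-i}\le\frac1{80N^2}.\label{eqn:budget}
\end{align}
Define $\eta(v)=\max_{|S|\le2u}I(A_v;W_S)$. A uniformly random set $J$ of size $K-i$ contains any given such $S$ with probability at least $1-2ui/K\ge1/2$. Hence $\eta(v)\le2\,\E_JI(A_v;W_J)$, and \textbf{P2} gives
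\begin{align}
\E_{v\sim\pi}\,\eta(v)\le4\epsilon+2^{1-i}.\label{eqn:eta}
\end{align}

\emph{The walk.} Choose distinct indices $k_1,\ldots,k_u$ uniformly at random, and let $T$ be the set they form. Independently, choose $v_0\sim\pi$. Given $v_{s-1}=(n,q)$, draw a tuple $(q_0,\ldots,q_{N-1})$ from the distribution of $Q^{[k_s]}_{0:N-1}$ conditioned on $Q_n^{[k_s]}=q$. Then choose a server $n'$ uniformly, and set $v_s=(n',q_{n'})$.

Condition on $k_1,\ldots,k_u$. By privacy and induction, each $v_s$ has distribution $\pi$, and the tuple at step $s$ has the distribution of $Q^{[k_s]}_{0:N-1}$, independently of $n$ and $n'$. By \textbf{P1}, the total loss
\[
D=\sum_{s=1}^u\Big(H(A_{v_s}\mid A_{v_{s-1}},W_{k_s})+H(A_{v_{s-1}}\mid A_{v_s},W_{k_s})\Big)
\]
satisfies $\E D\le8\epsilon u$.

Call step $s$ \emph{informative} if $H(A_{v_s}\mid A_{v_{s-1}},W_{T\setminus\{k_s\}})\ge1/(2N)$. If $\eta(v_{s-1})\le1/2$, then by correctness the tuple at step $s$ satisfies
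\[
\sum_{n'}H\big(A_{n'}^{(q_{n'})}\mid A_{v_{s-1}},W_{T\setminus\{k_s\}}\big)\ge H(W_{k_s}\mid A_{v_{s-1}},W_{T\setminus\{k_s\}})\ge1-\eta(v_{s-1})\ge\frac12,
\]
so at least one choice of $n'$ makes the step informative. By (\ref{eqn:budget}) and (\ref{eqn:eta}), $\eta(v_{s-1})\le1/2$ with probability at least $1/2$. The expected number of informative steps is thus at least $u/(2N)$. As this number never exceeds $u$, it is at least $u/(4N)$ with probability at least $1/(4N)$.

Call the walk \emph{good} if it has at least $u/(4N)$ informative steps, $D\le\theta$, and $\eta(v_0)\le\theta$. By Markov's inequality and (\ref{eqn:budget}), one of the last two conditions fails with probability at most $1/(8N)$. The walk is therefore good with probability at least $1/(8N)$.

\emph{The endpoints identify the informative requests.} For each ordered pair of vertices $(v,v')$, fix a set $T'(v,v')$ of $u$ indices with $H(A_{v'}\mid A_v,W_{T'(v,v')})\le\theta$, if there is one. For a good walk, $H(A_{v_u}\mid A_{v_0},W_T)\le D\le\theta$, so $T'=T'(v_0,v_u)$ is defined. We claim that $T'$ contains $k_s$ for every informative step $s$.

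Suppose that $k=k_s\notin T'$, and put $S=(T\cup T')\setminus\{k\}$. Since $S\supseteq T'$,
\begin{align*}
H(A_{v_u}\mid A_{v_0},W_{T\setminus\{k\}})&=H(A_{v_u}\mid A_{v_0},W_T)+I(A_{v_u};W_k\mid A_{v_0},W_{T\setminus\{k\}})\\
&\le\theta+I(W_k;A_{v_u},A_{v_0},W_S)\\
&\le\theta+I(W_k;A_{v_0}\mid W_S)+H(A_{v_u}\mid A_{v_0},W_S)\\
&\le\theta+\eta(v_0)+\theta\le3\theta.
\end{align*}
Now go backward along the walk from $v_{s-1}$ to $v_0$, jump to $v_u$, and go backward to $v_s$. This route does not use step $s$. Repeated use of $H(X\mid Z)\le H(X\mid Y)+H(Y\mid Z)$, conditionally on $W_{T\setminus\{k\}}$, gives
\[
H(A_{v_s}\mid A_{v_{s-1}},W_{T\setminus\{k\}})\le D+3\theta\le4\theta<\frac1{2N}.
\]
Thus step $s$ is not informative, which proves the claim.

\emph{Counting.} Let $r=\lceil u/(4N)\rceil$. For a fixed set $T'$ of $u$ indices,
\[
\Pr\big(|T\cap T'|\ge r\big)\le\binom ur\Big(\frac uK\Big)^r\le\Big(\frac{11Nu}K\Big)^r\le\Big(\frac B{2K}\Big)^{u/(4N)}.
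\]
There are at most $N2^U$ vertices. A union bound over the pairs $(v,v')$ now yields
\[
\frac1{8N}\le N^22^{2U}\Big(\frac B{2K}\Big)^{u/(4N)},
\]
and the theorem follows by taking logarithms.
\end{proof}

\begin{corollary}\label{cor}
Fix $N\ge2$ and let $K\to\infty$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each fixed $0<a\le1$,
\[
K^{a-o(1)}\le U^*(N,K,K^{-a})\le K^{c_0a\log^7(2/a)+o(1)}.
\]
\item For any sequence $\epsilon_K\in(0,1/2]$, we have $U^*(N,K,\epsilon_K)\le K^{o(1)}$ if and only if $\epsilon_K=K^{-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorems \ref{thm:code} and \ref{thm:converse} with $\epsilon=K^{-a}$. For (b), write $\epsilon_K=K^{-a_K}$. If $a_K\to0$, then $a_K\log^7(2/a_K)\to0$, and Theorem \ref{thm:code} applies. Otherwise $a_K\ge a$ along a subsequence, for some $0<a\le1$, and there $U^*\ge K^{a-o(1)}$ by (a).
\end{proof}

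\section{Conclusion}\label{sec:conclusion}

For a fixed number of servers, the linear upload cost found in \cite{TSC} persists for all codes up to a gap of order $1/K$. It is no longer necessary at a gap of $K^{-a}$ for a small constant $a>0$, and it can be made subpolynomial exactly when the gap is $K^{-o(1)}$.

Two questions are left open. The first is the exact exponent at gap $K^{-a}$, where our bounds differ by a factor $O(\log^7(2/a))$. The second is the smallest message size at which these upload costs can be attained, since our messages are much longer than the $N-1$ bits that suffice when the upload is linear.

\appendix
\section{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:align}]
Let $E_0$ be the dual of the space of polynomials of degree at most $m$ in $\F_q[\xi_0,\ldots,\xi_m]$. Let $e_\tau\in E_0$ be evaluation at $\tau$, and let $\partial_{\mu,\tau}\in E_0$ be evaluation of the $\xi_\mu$-derivative at $\tau$. Put $E=E_0^{\otimes\rho}$. For $\omega=(\tau_1,\ldots,\tau_\rho,r)$, define
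\[
v_{\omega,\mu}=e_{\tau_1}\otimes\cdots\otimes e_{\tau_{r-1}}\otimes\partial_{\mu,\tau_r}\otimes e_{\tau_{r+1}}\otimes\cdots\otimes e_{\tau_\rho}.
\]

Fix $\phi$, and let $f_\phi=\xi_0+\sum_\mu\phi_\mu\xi_\mu$. Let $E_1\subseteq E_0$ be the annihilator of the multiples of $f_\phi$. It is dual to the polynomials of degree at most $m$ on the hyperplane $f_\phi=0$, so its dimension is $\Lambda=\binom{2m}m$. Since $m<q$, such a polynomial is determined by its values. Hence the $e_\tau$ with $f_\phi(\tau)=0$ span $E_1$.

For such a point $\tau$ and any $g$ of degree at most $m-1$,
\[
\partial_{0,\tau}(f_\phi g)=g(\tau),\qquad\partial_{\mu,\tau}(f_\phi g)=\phi_\mu g(\tau)\quad(1\le\mu\le m).
\]
Thus $\partial_{\mu,\tau}+\phi_\mu\partial_{0,\tau}\in E_1$. The first identity also shows that, modulo $E_1$, the functionals $\partial_{0,\tau}$ span a space dual to the polynomials of degree at most $m-1$ on the hyperplane. Together with $E_1$, they therefore span $E_1\oplus E_2$ for some $E_2$ of dimension $\binom{2m-1}m=\Lambda/2$.

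Set $\mathcal C_\phi=E_1^{\otimes\rho}$, and define $\mathcal D_\phi$ by (b). Then (a) holds, and
\[
\mathcal D_\phi=\mathcal C_\phi\oplus\bigoplus_{r=1}^\rho E_1^{\otimes(r-1)}\otimes E_2\otimes E_1^{\otimes(\rho-r)},
\]
which gives (c).
\end{proof}

For Lemma \ref{lem:key} we need the following variant of the decoding identity of \cite{BPP}. An \emph{indicator} is a function $[x_\mu=a]$ of the index $x$, where $a$ is a digit. Let $\mathcal M_s$ be the set of products of at most $s$ indicators, including the empty product $1$. Then $|\mathcal M_s|\le(m2^d+1)^s$.

\begin{lemma}\label{lem:scalar}
There are positive integers $c=O(\log m)$, $t=O(\log^2m)$ and $H_0=2^{O(d\log^4m)}$, a triangular family $(g_x)$ on $\F_2^{H_0}$ with $c+1$ levels, and functions $f_j,f_{j,T}:\F_2^{H_0}\to\F_2$, such that for all $x,j,\beta$,
\begin{align}
[x=j]=f_j(g_x\beta)+\sum_{T\in\mathcal M_t}T(x)f_{j,T}(\beta).\label{eqn:scalar}
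\end{align}
\end{lemma}

\begin{proof}
Put $c=\lceil\log_{4/3}m\rceil+1$, $b=2\lceil c\log(4m)\rceil$, $p=2^{b/2}$ and $t=3b$. Then $p\ge(4m)^c$.

We call the coordinates of $\beta$ key bits. Level $0$ has one key bit $\alpha_{\mu,a}$ for each indicator, and $g_x$ adds $[x_\mu=a]$ to it. For $1\le i\le c$, level $i$ has one key bit $\beta_{i,T,\gamma}$ for each $T\in\mathcal M_{b/2}$ and each $\gamma$ that is either the constant $1$ or a key bit of a lower level. The map $g_x$ adds $T(x)\gamma$ to this bit. The family is triangular, and
\[
1+H_0\le(1+m2^d)(1+|\mathcal M_{b/2}|)^c=2^{O(d\log^4m)}.
\]
If $m\le t$, then $[x=j]\in\mathcal M_t$ and (\ref{eqn:scalar}) is trivial. Assume $m>3b$.

A function of $(x,\beta)$ is \emph{observable} if it is a function of $g_x\beta$ alone. It has \emph{type $(s,h,i)$} if it is a sum of terms $T(x)M(\beta)$, where $T\in\mathcal M_s$ and $M$ is a product of at most $h$ key bits of levels at most $i$.

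\medskip
\emph{Step 1. If $i<c$ and $h\le p$, then every function of type $(b,h,i)$ is the sum of an observable function and a function of type $(b/2,h+b,i+1)$.}

It suffices to treat one term $TM$. Write $M=\gamma_1\cdots\gamma_{h'}$ with $h'\le h$, and $T=\iota_1\cdots\iota_b$, where each $\iota_l$ is an indicator or $1$. Take a basis $\vartheta_1,\ldots,\vartheta_b$ of $\F_{p^2}$ over $\F_2$, and put
\[
\zeta=\sum_l\vartheta_l(1+\iota_l),\qquad z=\zeta^{p-1}.
\]
Then $z^{p+1}=[\zeta\ne0]=1+T$. For $1\le e\le p$, the integer
\[
(p-1)e=p(e-1)+\big((p-1)-(e-1)\big)
\]
has exactly $b/2$ ones in its binary expansion. Each $\zeta^{2^l}$ is affine in $\iota_1,\ldots,\iota_b$. Hence $z^0,z^1,\ldots,z^p$ all lie in the $\F_{p^2}$-span of $\mathcal M_{b/2}$.

In particular, $z$ lies in this span. For each $\gamma\in\{1,\gamma_1,\ldots,\gamma_{h'}\}$, a linear combination of the level-$(i+1)$ coordinates of $g_x\beta$ therefore equals $\psi_\gamma+z\gamma$, where $\psi_\gamma$ is a linear form in the key bits of level $i+1$. So the following function is observable:
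\[
(\psi_1+z)^{p+1-h'}\prod_{l=1}^{h'}(\psi_{\gamma_l}+z\gamma_l)=z^{p+1}M+\sum_{e=0}^pz^eM_e=TM+\Big(M+\sum_{e=0}^pz^eM_e\Big).
\]
Each $M_e$ is a sum of products of a power of $\psi_1$ and $h'$ linear forms in key bits. Any such power is a product of at most $b$ of the functions $\psi_1^{2^l}$, which are also linear in the key bits. Thus $M_e$ has degree at most $h+b$ in the key bits. Applying an $\F_2$-linear map $\F_{p^2}\to\F_2$ that fixes $1$ to this identity completes Step 1.

\medskip
\emph{Step 2. If $i<c$, $1\le s\le m$ and $h+3m\le p$, then every function of type $(s,h,i)$ is the sum of an observable function and a function of type}
\begin{align}
\big(\lfloor3(s+b)/4\rfloor,\ (m+1)(h+3m),\ i+1\big).\label{eqn:type}
\end{align}

The bits $y_{\mu,a}=[x_\mu=a]+\alpha_{\mu,a}$ are observable. Substitute $y_{\mu,a}+\alpha_{\mu,a}$ for each indicator and expand. With $r=\lceil s/b\rceil$, each resulting term has the form $X_1\cdots X_rM$, where each $X_l$ is a product of at most $b$ of the bits $y_{\mu,a}$, and $M$ is a product of at most $h+m$ key bits.

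Each $X_l$ is observable, and $X_lM$ has type $(b,h+2m,i)$. By Step 1 there are observable functions $o_l=X_lM+\nu_l$, with $\nu_l$ of type $(b/2,h+3m,i+1)$. Form the observable majority
\[
F=\sum_{|J|>r/2}\ \prod_{l\in J}o_l\prod_{l\notin J}(X_l+o_l),
\]
where $J$ ranges over subsets of $\{1,\ldots,r\}$. Put $F_J=\prod_{l\in J}\nu_l\prod_{l\notin J}(X_l+\nu_l)$, and note that $\sum_JF_J=X_1\cdots X_r$. At arguments where $M=0$, we have $F=\sum_{|J|>r/2}F_J$. Where $M=1$, we have $F=\sum_{|J|<r/2}F_J$. Therefore
\[
F+X_1\cdots X_rM=(1+M)\sum_{|J|>r/2}F_J+M\sum_{|J|\ge r/2}F_J.
\]
Every $F_J$ on the right has at least $r/2$ factors $\nu_l$. Its degree in the indicators is thus at most $3rb/4\le3(s+b)/4$. The degree of the right side in the key bits is at most $(r+1)(h+3m)$. This is type (\ref{eqn:type}).

\medskip
\emph{Step 3.} The function $[x=j]$ has type $(m,0,0)$. Apply Step 2 to it, and then to each successive remainder, $c$ times in all. By induction, the $i$-th remainder has a type $(s_i,h_i,i)$ with
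\[
3b\le s_i\le m,\qquad s_i-3b\le(3/4)^im,\qquad h_i+3m\le(4m)^{i+1}.
\]
The last bound shows that Step 2 applies for every $i<c$. Since $(3/4)^cm<1$, we end with $s_c=t$. The observable parts add up to $f_j(g_x\beta)$, and the last remainder is the sum in (\ref{eqn:scalar}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Take the objects of Lemma \ref{lem:scalar}. We first find, for each $T\in\mathcal M_t$, a polynomial $P_T\in\mathcal V$ such that
\begin{align}
P_T\in T(x)+\mathcal V_x\quad\text{for every }x.\label{eqn:flat}
\end{align}
For a digit $a$, let $\mathrm{Dec}_a$ be the multilinear polynomial over $\F_2$ in $8d$ variables that equals $1$ exactly on the words at distance less than $d$ from $\mathrm{Enc}(a)$. For any digit $a'$, the polynomial $\mathrm{Dec}_a(\mathrm{Enc}(a')+Z)$ takes the value $[a=a']$ at every binary $Z$ of weight less than $d$. By M\"obius inversion, its constant term is $[a=a']$, and it has no terms of degrees $1,\ldots,d-1$. Write $T=\prod_{g=1}^{t'}[x_{\mu_g}=a_g]$ with $t'\le t$, and put
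\[
P_T=\prod_{g=1}^{t'}\mathrm{Dec}_{a_g}\big(Z_{(g,1),\mu_g},\ldots,Z_{(g,8d),\mu_g}\big).
\]
Expand $P_T$ in the shifted variables of (\ref{eqn:Vx}). The constant term is $T(x)$, and every other term involves at least $d$ slots. This proves (\ref{eqn:flat}).

Next we make the two sides of (\ref{eqn:scalar}) symmetric. On keys $(\sigma,\beta,\beta')\in\F_2\times\F_2^{H_0}\times\F_2^{H_0}$, define
\begin{align*}
G_x(\sigma,\beta,\beta')&=(\sigma+1,\ g_x^{-1}\beta',\ g_x\beta),\\
Y_j(\sigma,\beta,\beta')&=\sigma\sum_Tf_{j,T}(\beta)P_T+(\sigma+1)f_j(\beta').
\end{align*}
The left side of (\ref{eqn:key}) is then
\[
\sigma\Big(f_j(g_x\beta)+\sum_Tf_{j,T}(\beta)P_T\Big)+(\sigma+1)\Big(f_j(\beta')+\sum_Tf_{j,T}(g_x^{-1}\beta')P_T\Big).
\]
By (\ref{eqn:scalar}) and (\ref{eqn:flat}), both expressions in large parentheses lie in $[x=j]+\mathcal V_x$. Exactly one of $\sigma$ and $\sigma+1$ equals $1$, so (\ref{eqn:key}) holds.

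Finally, use the coordinates $(\sigma,\delta,\beta)$, where $\delta=\beta+\beta'$. Let $\delta^{(i)}$ and $\beta^{(i)}$ denote the parts of level $i$. The map $G_x$ adds to $\delta^{(i)}$ an affine function of the parts of levels below $i$. To $\beta^{(i)}$ it adds $\delta^{(i)}$ and another such function. The family $(G_x)$ is therefore triangular with the $w=2c+2$ levels
\[
(\sigma,\delta^{(0)}),\ \beta^{(0)},\ \delta^{(1)},\ \beta^{(1)},\ \ldots,\ \delta^{(c)},\ \beta^{(c)},
\]
and $H=2H_0+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:props}]
Let $h(J)=N\,\E_{v\sim\pi}H(A_v\mid W_J)$. Put $\Sigma_i=1+N^{-1}+\cdots+N^{-(i-1)}$ and $\Sigma_0=0$, so that $\Sigma_K=1/C\le2$. The entropy of an answer is at most its length, and hence
\begin{align}
h(\emptyset)\le\frac1R\le\frac{\Sigma_K}{1-\epsilon}\le\Sigma_K+4\epsilon.\label{eqn:h0}
\end{align}
Let $k\notin J$, and fix a query tuple that has positive probability when $W_k$ is requested. Its answers determine $W_k$. Thus for each $n$,
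\begin{align*}
\sum_{n'}H(A_{n'}\mid W_J)&\ge H(A_{0:N-1}\mid W_J)=1+H(A_{0:N-1}\mid W_{J\cup\{k\}})\\
&=1+H(A_n\mid W_{J\cup\{k\}})+H(A_{0:N-1}\mid A_n,W_{J\cup\{k\}}).
\end{align*}
Average over $n$ and the queries. By privacy,
\begin{align}
h(J)\ge1+\frac{h(J\cup\{k\})}N+\frac1N\sum_n\E\,H(A_{0:N-1}\mid A_n,W_{J\cup\{k\}}).\label{eqn:rec}
\end{align}
Dropping the last term and iterating gives $h(J)\ge\Sigma_{K-|J|}$ for every $J$.

For \textbf{P1}, take $J=\emptyset$ in (\ref{eqn:rec}), and use (\ref{eqn:h0}) together with $1+\Sigma_{K-1}/N=\Sigma_K$. For \textbf{P2},
\[
N\,\E_{v\sim\pi}I(A_v;W_J)=h(\emptyset)-h(J)\le4\epsilon+\Sigma_K-\Sigma_i\le4\epsilon+2^{1-i},
\]
and $N\ge2$.
\end{proof}

\end{document}
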